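# A Short Convergence Proof for the Safeguarded Accelerated Proximal ADMM in Structured Cardinality Penalized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian, Tao and Wu proved that their safeguarded accelerated proximal ADMM (SAP-ADMM) converges to a weak $d$-stationary point of a capped-$\ell_1$ relaxation of a structured cardinality penalized problem, with rate $O(1/k)$ or $o(1/k)$ for the objective gap and the KKT residual. Their argument relies on the convergence theories of the Halpern iteration, the fast Krasnosel'skiĭ–Mann (KM) iteration and degenerate proximal point mappings. We give a short proof of the full theorem that invokes none of these theories. The main observation is that, along both iterations, one difference of squared distances satisfies $(k+\alpha)\delta_{k+1}\le k\delta_k$. This recursion yields a single inequality from which both rates follow, and it replaces the Lyapunov analysis of the fast KM iteration. Only textbook convex analysis is quoted.

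## 1. Introduction

Let $A\in\mathbb R^{r\times n}$, $D\in\mathbb R^{m\times n}$ and $\lambda_0>0$, and let $f:\mathbb R^r\to\mathbb R$ be convex and $L_f$-Lipschitz continuous. The structured cardinality penalized problem
$$\min_x\ f(Ax)+\lambda_0\|Dx\|_0 \tag{SCP}$$
asks for a good fit whose transform $Dx$ is sparse, as in the robust recovery of piecewise constant signals. Extending the exact relaxation theory of [2], Bian, Tao and Wu [1] connected it with
$$\min_{x,y}\ f(Ax)+\lambda_0\Phi(y)+\lambda_p\|Dx-y\|,\qquad \Phi(y)=\sum_{j=1}^m\min\{1,|y_j|/\nu\}, \tag{SCP$_{\rm PR}$}$$
where $\lambda_p,\nu>0$, and introduced SAP-ADMM to solve the latter problem. Their main theorem gives convergence of the whole sequence to a weak $d$-stationary point, with rate $O(1/k)$ or $o(1/k)$ according to the regime in which the algorithm ends.

The proof in [1] shows that the algorithm eventually works on one convex problem. It then writes the iteration as a degenerate proximal point method, following [13], and passes to a shadow sequence. At that stage it quotes the convergence of the Halpern iteration [7, 15], Lieder's rate [10], which is transferred through a comparison sequence, and, by way of [13], the fast KM theorem of Boţ and Nguyen [4]. The later paper [14], on a related algorithm, works in a positive definite metric but also quotes the fixed-point theorems.

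Most of the difficulty lies in the fast KM theorem. Its proof in [4] uses a one-parameter family of four-term energies. It finds an admissible parameter interval, compares two members of the family, and applies a lemma on sequences and Opial's lemma. Boţ, Chenchene and Fadili [3] gave a simpler and more general energy analysis modeled on continuous time, and the recent work [17] builds on the energy of [4]. For a closely related method with a moving anchor, Yuan and Zhang [16] use a three-term Lyapunov function and two auxiliary functions.

This paper reproves the theorem of [1] with no additional hypothesis. The simplifications are as follows.

- We prove all the required fixed-point results in one short proposition (Proposition 3.6). A scalar recursion shows that the scaled residual is controlled by the distance from an anchor point to any fixed point. The anchor is constant in the Halpern case, which gives $O(1/k)$. It converges to a fixed point in the fast KM case, which gives $o(1/k)$. No energy has to be designed or tuned. The recursion may start at any index, so no comparison sequence is needed.
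- We shorten the reduction to this proposition. A sign argument in one optimality condition identifies the final convex problem, and two subgradient inequalities bound the objective gap. Maximal monotonicity, shadow sequences and conjugate functions do not appear.

Several ingredients come from earlier work. The plan of freezing the convex branch and the use of polyhedrality are from [1]. The metric in Lemma 3.5 is the one used by He and Yuan [8] for the Chambolle–Pock method [5]. The anchor appears, up to scaling, in the derivation of the algorithm in [4], and the idea of showing that anchor and iterate merge is in [16]. For $\alpha=2$, our scalar recursion is a form of the known potential inequality for the Halpern iteration [6, 9, 10], and our convergence argument is a finite-dimensional version of Wittmann's [15]. What appears to be new is that the recursion remains closed for every $\alpha>2$, and that it gives the fast KM theorem directly.

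Section 2 describes the convex branches of the relaxation and its stationary points. Section 3 recalls the algorithm and proves the theorem. Section 4 concludes.

**Notations.** We write $[m]=\{1,\dots,m\}$. For $M\succ0$, let $\langle a,b\rangle_M=\langle a,Mb\rangle$, with norm $\|\cdot\|_M$. For a convex function $\chi$, $\partial\chi$ is its subdifferential and $\operatorname{prox}_\chi(a)=\arg\min_b\{\chi(b)+\|b-a\|^2/2\}$. A function is level-bounded if all its sublevel sets are bounded. A map $F$ is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}F$ is its set of fixed points.

## 2. From the relaxed formulation to its convex branches

We first fix the notation and the notion of stationarity, and then recall what stationarity means for (SCP).

### 2.1. Preliminaries

The following standard facts will be used. All functions in them are finite and convex.

- **(F1)** $b=\operatorname{prox}_\chi(a)$ if and only if $a-b\in\partial\chi(b)$. Moreover, $\partial\chi$ is monotone and $\operatorname{prox}_\chi$ is nonexpansive.
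- **(F2)** $\partial(\psi\circ B+h)(u)=B^\top\partial\psi(Bu)+\partial h(u)$ for any matrix $B$ [12, Theorems 23.8 and 23.9].
- **(F3)** A linear image of a polyhedron is a polyhedron, and hence is closed [12, Theorem 19.3].
- **(F4)** If $b_k,c_k,\epsilon_k\ge0$, $\sum\epsilon_k<\infty$ and $b_{k+1}\le b_k-c_k+\epsilon_k$, then $\{b_k\}$ converges and $\sum c_k<\infty$. Indeed, $b_k+\sum_{j\ge k}\epsilon_j$ is nonnegative and drops by at least $c_k$ at step $k$.

The function $\min\{1,|\tau|/\nu\}$ is the pointwise minimum of
$$\phi_1(\tau)=\frac{|\tau|}{\nu},\qquad \phi_2(\tau)=1+\frac{|\tau|-\tau}{\nu},\qquad \phi_3(\tau)=1+\frac{|\tau|+\tau}{\nu}.$$
For $d\in[3]^m$, the branch $\Phi^d(y)=\sum_j\phi_{d_j}(y_j)$ is nonnegative, convex and polyhedral. Define $d^y\in[3]^m$ by
$$d^y_j=1\ \text{ if }|y_j|<\nu,\qquad d^y_j=2\ \text{ if }y_j\ge\nu,\qquad d^y_j=3\ \text{ if }y_j\le-\nu .$$
Then $\Phi^{d^y}(y)=\Phi(y)$.

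We group the variables of [1] as $u=(x,y)$, $v=(p,q)$ and $\xi=(\eta,\mu)$, with $v,\xi\in\mathbb R^r\times\mathbb R^m$, and put
$$B=\begin{pmatrix}A&0\\ D&-I\end{pmatrix},\qquad \psi(v)=f(p)+\lambda_p\|q\|,\qquad h_d(u)=\lambda_0\Phi^d(y).$$
Replacing $\Phi$ by $\Phi^d$ in (SCP$_{\rm PR}$) gives the convex problem $\min_u\psi(Bu)+h_d(u)$, whose KKT system is
$$\xi\in\partial\psi(Bu),\qquad -B^\top\xi\in\partial h_d(u). \tag{2.1}$$
In this notation, the stationarity notion of [1, 11] reads as follows.

**Definition 2.1.** A point $u=(x,y)$ is a *weak $d$-stationary point* of (SCP$_{\rm PR}$) if (2.1) holds for some $\xi$ and some $d\in[3]^m$ with $\Phi^d(y)=\Phi(y)$.

### 2.2. Relationship between problems (SCP$_{\rm PR}$) and (SCP)

The next result is from [1]. It is needed only to interpret the limit in Remark 3.8, and we include a direct proof.

**Proposition 2.2.** *Let $D$ have full row rank, $\lambda_p>\|A\|L_f/\sigma_{\min}(D^\top)$ and $\nu<\lambda_0/\lambda_p$. If $(x,y)$ is a weak $d$-stationary point, then $y=Dx$ and $x$ is a $\nu$-strong local minimizer of (SCP), that is, a local minimizer with $|(Dx)_j|\notin(0,\nu)$ for all $j$.*

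*Proof.* System (2.1) says that
$$\eta\in\partial f(Ax),\quad \mu\in\lambda_p\partial\|\cdot\|(Dx-y),\quad A^\top\eta+D^\top\mu=0,\quad \mu\in\lambda_0\partial\Phi^d(y).$$
Thus $\sigma_{\min}(D^\top)\|\mu\|\le\|A\|L_f$. Hence $\|\mu\|<\lambda_p$, which forces $y=Dx$.

If $y_j\ne0$, the slope of $\phi_{d_j}$ at $y_j$ is zero or has modulus at least $1/\nu$. Since $|\mu_j|<\lambda_0/\nu$, it is zero. Therefore $\mu_j=0$ and $\min\{1,|y_j|/\nu\}=\phi_{d_j}(y_j)=1$, so $|y_j|\ge\nu$.

For $x'$ near $x$, the support of $Dx'$ contains that of $y$, and $f(Ax')>f(Ax)-\lambda_0$. If the support is larger, the objective of (SCP) increases. If it is the same, then $f(Ax')-f(Ax)\ge-\langle\mu,Dx'-y\rangle=0$. ∎

## 3. Convergence of the safeguarded accelerated proximal ADMM

We restate the algorithm of [1] in block form, with $w=(v,u,\xi)$.

> **Algorithm 1 (SAP-ADMM [1]).** Take $\alpha\ge2$, $t\in(0,2]$, an integer $N_{\max}\ge1$, and $\beta>\rho>0$ with
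> $$\beta I-\rho A^\top A-\tfrac{\rho\beta}{\beta-\rho}D^\top D\succ0. \tag{3.1}$$
> Given $w^0$, set $d^0=d^{y^0}$, $\hat w^0=w^0$ and $\mathtt{acc}=1$. For $k=0,1,\dots$ do the following.
>
> **Step 1.** $\bar v^k=\operatorname{prox}_{\psi/\rho}(Bu^k+\xi^k/\rho)$ and $\bar\xi^k=\xi^k+\rho(Bu^k-\bar v^k)$.
>
> **Step 2.** $\bar u^k=\operatorname{prox}_{h_{d^k}/\beta}\big(u^k-B^\top(2\bar\xi^k-\xi^k)/\beta\big)$.
>
> **Step 3.** $\bar w^k=(\bar v^k,\bar u^k,\bar\xi^k)$ and $d^{k+1}=d^{\bar y^k}$.
>
> **Step 4.** If $(\alpha,t)=(2,1)$ or $\mathtt{acc}=0$, take
> $$w^{k+1}=\tfrac1{k+2}w^0+\tfrac{k+1}{k+2}\bar w^k. \tag{3.2}$$
> Otherwise, put $\hat w^{k+1}=(1-t)w^k+t\bar w^k$ and form the trial point
> $$w^{k+1}=w^k+\tfrac{\alpha}{2(k+\alpha)}(\hat w^{k+1}-w^k)+\tfrac{k}{k+\alpha}(\hat w^{k+1}-\hat w^k). \tag{3.3}$$
> Accept it if Steps 1–3 at index $k+1$ give $d^{k+2}=d^{k+1}$. If they do not, reject it, reset $\hat w^{k+1}=\bar w^k$ and use (3.2). At the $N_{\max}$-th rejection, set $\mathtt{acc}=0$.

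From now on, $\mathtt{acc}$ denotes the final value of the flag. We first show that the branch eventually stops changing.

**Assumption 3.1.** $\nu<\lambda_0/(3\lambda_p)$.

**Lemma 3.2.** *Under Assumption 3.1, there are $K$ and $\bar d$ such that $d^k=\bar d$ for all $k\ge K$. For all such $k$, $w^{k+1}$ is given by (3.2) if $(\alpha,t)=(2,1)$ or $\mathtt{acc}=0$, and by (3.3) otherwise.*

*Proof.* There are at most $N_{\max}$ rejections, which gives the second claim. If all late updates use (3.3), the acceptance test gives the first claim.

Suppose that all late updates use (3.2). Step 1 and (F1) give $\bar\xi^k\in\partial\psi(\bar v^k)$, so $\|\bar\mu^k\|\le\lambda_p$. By (3.2), $\limsup_k\|\mu^k\|\le\lambda_p$. For large $k$, the optimality condition for $\bar y^k$ in Step 2 is
$$\beta\Big(\frac{k}{k+1}\bar y^{k-1}-\bar y^k\Big)+\zeta^k\in\lambda_0\partial\Phi^{d^k}(\bar y^k),\qquad \zeta^k:=2\bar\mu^k-\mu^k+\frac{\beta y^0}{k+1},$$
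and $\|\zeta^k\|\le\lambda_0/\nu$ by Assumption 3.1.

If $d^{k+1}_j=2\ne d^k_j$, then $\bar y_j^{k-1}<\nu\le\bar y^k_j$, so the $j$-th entry on the left is less than $\lambda_0/\nu$. This is impossible, because $\phi_1$ and $\phi_3$ have slope at least $1/\nu$ on $(0,\infty)$. By symmetry, $d^{k+1}_j=3\ne d^k_j$ is also impossible. Thus, from some index on, an entry of $d^k$ can change only to $1$, and so it changes at most once. ∎

Write $h=h_{\bar d}$. The second assumption of [1] ensures that the final convex problem can be solved.

**Assumption 3.3.** $f$ is level-bounded.

**Lemma 3.4.** *Under Assumption 3.3, system (2.1) with $d=\bar d$ has a solution.*

*Proof.* The nonempty set $P=\{(Bu,\tau):\tau\ge h(u)\}$ is closed by (F3), and $\tau\ge0$ on $P$. The function $\psi$ is continuous, bounded below and level-bounded. Hence $\psi(v)+\tau$ has compact sublevel sets on $P$ and attains its minimum there. So $\psi\circ B+h$ has a minimizer, and (F2) gives (2.1). ∎

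Steps 1 and 2 depend on $w$ only through $z=(u,\xi)$. Let $(\bar v,\bar u,\bar\xi)$ be their output at $z$ on the branch $\bar d$. It is continuous in $z$ by (F1). Define
$$Tz=(\bar u,\bar\xi),\qquad M=\begin{pmatrix}\beta I&B^\top\\ B&\rho^{-1}I\end{pmatrix},\qquad (e_u,e_\xi)=M(z-Tz).$$
By (F1), the two steps give
$$\bar\xi\in\partial\psi(\bar v),\qquad e_u-B^\top\bar\xi\in\partial h(\bar u),\qquad e_\xi=\bar v-B\bar u. \tag{3.4}$$

**Lemma 3.5.** *The matrix $M$ is positive definite, and $F_t=(1-t)I+tT$ is nonexpansive in $\|\cdot\|_M$ for every $t\in(0,2]$. Its fixed points are the solutions of (2.1) with $d=\bar d$, and $\bar v=Bu$ at each of them.*

*Proof.* The Schur complement of $\rho^{-1}I$ in $M$ is $\beta I-\rho B^\top B$. In that matrix, the Schur complement of the lower right block $(\beta-\rho)I$ is the matrix in (3.1). Hence $M\succ0$.

Let $\Delta$ denote the difference of a quantity at two inputs, and put $b=\Delta(z-Tz)$. By (3.4) and monotonicity,
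$$\langle b,\Delta z-b\rangle_M=\langle\Delta e_u,\Delta\bar u\rangle+\langle\Delta e_\xi,\Delta\bar\xi\rangle=\langle\Delta(e_u-B^\top\bar\xi),\Delta\bar u\rangle+\langle\Delta\bar v,\Delta\bar\xi\rangle\ge0.$$
Therefore $\|\Delta z-tb\|_M^2\le\|\Delta z\|_M^2-t(2-t)\|b\|_M^2$, so $F_t$ is nonexpansive.

Finally, $\operatorname{Fix}F_t=\operatorname{Fix}T$. If $Tz=z$, then (3.4) gives $\bar v=Bu$ and (2.1). Conversely, (2.1) and (F1) give $\bar v=Bu$, $\bar\xi=\xi$ and $\bar u=u$, in that order. ∎

We now come to the main step. The statement below is essentially known [4, 10, 15]; our contribution is its proof.

**Proposition 3.6.** *Let $F$ be a nonexpansive map on a finite-dimensional inner product space, with $\operatorname{Fix}F\neq\emptyset$. Let $\alpha\ge2$, and suppose that for all $k\ge k_0\ge1$,*
$$(k+\alpha)(z^{k+1}-z^k)=\frac\alpha2(Fz^k-z^k)+k(Fz^k-Fz^{k-1}). \tag{3.5}$$
*Then $z^k$ converges to a fixed point of $F$. Moreover, $\|z^k-Fz^k\|$ is $O(1/k)$ if $\alpha=2$, and $o(1/k)$ if $\alpha>2$.*

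*Proof.* For $k\ge k_0$, put
$$g^k=z^k-Fz^k,\qquad s^k=z^k-Fz^{k-1},\qquad a^k=z^k+\frac{k}{\alpha-1}s^k .$$
We call $a^k$ the anchor. Since $z^{k+1}-z^k=s^{k+1}-g^k$ and $Fz^k-Fz^{k-1}=s^k-g^k$, relation (3.5) gives
$$(k+\alpha)s^{k+1}=ks^k+\frac\alpha2g^k,\qquad a^{k+1}=a^k-\kappa g^k,\qquad \kappa:=\frac{\alpha-2}{2(\alpha-1)}. \tag{3.6}$$

*The basic inequality.* Let $\delta_k=\|z^k-z^{k-1}\|^2-\|s^k\|^2$, so that $\delta_{k+1}=\langle g^k,g^k-2s^{k+1}\rangle$. The first relation in (3.6) says that $(k+\alpha)(g^k-2s^{k+1})=k(g^k-2s^k)$. Taking the inner product with $g^k$ and using nonexpansiveness, we get
$$(k+\alpha)\delta_{k+1}=k\big(\|Fz^k-Fz^{k-1}\|^2-\|s^k\|^2\big)\le k\delta_k. \tag{3.7}$$
Hence $\delta_k\le|\delta_{k_0}|\prod_{j=k_0}^{k-1}(1+\alpha/j)^{-1}\le Ck^{-\alpha}$ for a constant $C\ge0$.

Let $z^\circ\in\operatorname{Fix}F$. Squaring $\|Fz^k-z^\circ\|\le\|z^k-z^\circ\|$ gives $2\langle g^k,Fz^k-z^\circ\rangle\ge-\|g^k\|^2$. Also, $a^{k+1}=Fz^k+\frac{k+\alpha}{\alpha-1}s^{k+1}$ and $2\langle g^k,s^{k+1}\rangle=\|g^k\|^2-\delta_{k+1}$. Therefore
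$$\begin{aligned}2(\alpha-1)\langle g^k,a^{k+1}-z^\circ\rangle&\ge-(\alpha-1)\|g^k\|^2+(k+\alpha)\big(\|g^k\|^2-\delta_{k+1}\big)\\&\ge(k+1)\|g^k\|^2-Ck^{1-\alpha}.\end{aligned} \tag{3.8}$$
Multiply by $k$, apply the Cauchy–Schwarz inequality, and solve the resulting quadratic inequality for $k\|g^k\|$. This gives
$$k\|g^k\|\le2(\alpha-1)\|a^{k+1}-z^\circ\|+\sqrt C\,k^{1-\alpha/2}. \tag{3.9}$$

*The case $\alpha>2$.* Here $\kappa>0$. By (3.6) and (3.8),
$$\|a^k-z^\circ\|^2=\|a^{k+1}-z^\circ+\kappa g^k\|^2\ge\|a^{k+1}-z^\circ\|^2+\frac{\kappa}{\alpha-1}\big((k+1)\|g^k\|^2-Ck^{1-\alpha}\big).$$
Since $\sum k^{1-\alpha}<\infty$, (F4) shows that $\|a^k-z^\circ\|$ converges for every $z^\circ\in\operatorname{Fix}F$, and that $\sum k\|g^k\|^2<\infty$.

With $\gamma_k=\frac{\alpha-1}{k+\alpha}\in(0,1)$, the first relation in (3.6) reads
$$(k+1)s^{k+1}=(1-\gamma_k)\,ks^k+\gamma_k\,\frac{\alpha(k+1)}{2(\alpha-1)}g^k .$$
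By convexity of $\|\cdot\|^2$, the numbers $b_k=\|ks^k\|^2$ satisfy $b_{k+1}\le b_k-\gamma_kb_k+O(k\|g^k\|^2)$. By (F4), $b_k$ converges and $\sum\gamma_kb_k<\infty$. As $\sum\gamma_k=\infty$, the limit is zero, which means that $a^k-z^k\to0$.

Thus $\{a^k\}$ and $\{z^k\}$ are bounded and have a common cluster point $z^*$. It is a fixed point because $g^k\to0$. Then $\|a^k-z^*\|$ converges, and its limit must be zero. Hence $z^k\to z^*$, and (3.9) with $z^\circ=z^*$ gives $k\|g^k\|\to0$.

*The case $\alpha=2$.* Here $a^k$ equals a constant $a$, so (3.9) gives $\|g^k\|=O(1/k)$. Let $z^*$ be a point of the closed set $\operatorname{Fix}F$ nearest to $a$, and put $\epsilon_k=\|z^*-a\|^2-\|z^{k+1}-a\|^2$. Since $Fz^k=z^{k+1}+(z^{k+1}-a)/(k+1)$,
$$\begin{aligned}(k+1)\|z^k-z^*\|^2&\ge(k+1)\|Fz^k-z^*\|^2\\&\ge(k+1)\|z^{k+1}-z^*\|^2+2\langle z^{k+1}-z^*,z^{k+1}-a\rangle\\&=(k+2)\|z^{k+1}-z^*\|^2-\epsilon_k .\end{aligned}$$
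Summing gives
$$\|z^k-z^*\|^2\le\frac{1}{k+1}\Big((k_0+1)\|z^{k_0}-z^*\|^2+\sum_{j=k_0}^{k-1}\epsilon_j\Big).$$
As $\epsilon_j\le\|z^*-a\|^2$, the sequence $\{z^k\}$ is bounded. Its cluster points are fixed points, so $\limsup_j\epsilon_j\le0$ by the choice of $z^*$. The last display now yields $z^k\to z^*$. ∎

It remains to read off the theorem of [1]. The KKT residual used there is
$$R(\bar w^k)=\begin{pmatrix}\bar p^k-\operatorname{prox}_f(\bar p^k+\bar\eta^k)\\ \bar q^k-\operatorname{prox}_{\lambda_p\|\cdot\|}(\bar q^k+\bar\mu^k)\\ \bar u^k-\operatorname{prox}_{h/\beta}(\bar u^k-B^\top\bar\xi^k/\beta)\\ B\bar u^k-\bar v^k\end{pmatrix}.$$

**Theorem 3.7** (Bian, Tao and Wu [1]). *Under Assumptions 3.1 and 3.3, $\bar w^k$ converges to a point $w^*=(v^*,u^*,\xi^*)$ such that $v^*=Bu^*$ and $(u^*,\xi^*)$ solves (2.1) with $d=\bar d$. Both $(x^k,y^k)$ and $(\bar x^k,\bar y^k)$ converge to $u^*=(x^*,y^*)$, which is a weak $d$-stationary point of (SCP$_{\rm PR}$). Let*
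$$G_k=f(\bar p^k)+\lambda_p\|\bar q^k\|+\lambda_0\Phi(\bar y^k)-\big[f(p^*)+\lambda_p\|q^*\|+\lambda_0\Phi(y^*)\big].$$
*Then*
$$|G_k|+\|R(\bar w^k)\|=\begin{cases}O(1/k),&\text{if }\alpha=2\text{ or }\mathtt{acc}=0,\\ o(1/k),&\text{if }\alpha>2\text{ and }\mathtt{acc}=1.\end{cases}$$

*Proof.* Let $z^k=(u^k,\xi^k)$ and $k>K$, with $K$ as in Lemma 3.2. If the late updates use (3.3), the $z$-parts of $\hat w^{k+1}$ and $\hat w^k$ are $F_tz^k$ and $F_tz^{k-1}$, so (3.5) holds with $F=F_t$. If they use (3.2), then
$$(k+2)z^{k+1}-(k+1)Tz^k=z^0=(k+1)z^k-kTz^{k-1},$$
which is (3.5) with $F=F_1=T$ and with $2$ in place of $\alpha$.

By Lemmas 3.4 and 3.5, Proposition 3.6 applies in the inner product $\langle\cdot,\cdot\rangle_M$. Thus $z^k$ converges to a solution $(u^*,\xi^*)$ of (2.1), and $\bar w^k\to(Bu^*,u^*,\xi^*)$ by continuity. Since $I-F_t=t(I-T)$, the vector
$$e^k=(e_u^k,e_\xi^k)=M(z^k-Tz^k)$$
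is $O(1/k)$ in the first case of the theorem and $o(1/k)$ in the second.

We have $d^{\bar y^k}=d^{k+1}=\bar d$, so $\Phi^{\bar d}(\bar y^k)=\Phi(\bar y^k)$. In the limit, $\Phi^{\bar d}(y^*)=\Phi(y^*)$. Hence $u^*$ is weak $d$-stationary, and
$$G_k=\psi(\bar v^k)+h(\bar u^k)-\psi(Bu^*)-h(u^*).$$
The subgradients in (2.1) bound this quantity from below, and those in (3.4) bound it from above:
$$\langle\xi^*,e_\xi^k\rangle\le G_k\le\langle\bar\xi^k,e_\xi^k\rangle+\langle e_u^k,\bar u^k-u^*\rangle .$$
Since $\{\bar w^k\}$ is bounded, $|G_k|=O(\|e^k\|)$.

By (3.4) and (F1), the first two blocks of $R(\bar w^k)$ vanish and the last equals $-e_\xi^k$. They also give $\bar u^k=\operatorname{prox}_{h/\beta}\big(\bar u^k+(e_u^k-B^\top\bar\xi^k)/\beta\big)$, so the third block has norm at most $\|e_u^k\|/\beta$. Thus $\|R(\bar w^k)\|=O(\|e^k\|)$ as well. ∎

**Remark 3.8.** As in [1], Theorem 3.7 needs no rank condition on $D$. The restriction $\|\mu^0\|<\lambda_p$ imposed there was not used. If $D$ has full row rank and $\lambda_p>\|A\|L_f/\sigma_{\min}(D^\top)$, then Proposition 2.2 shows that $x^*$ is a $\nu$-strong local minimizer of (SCP).

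## 4. Conclusions

We gave a self-contained proof of the convergence theorem of [1] for SAP-ADMM, covering all $\alpha\ge2$, all $t\in(0,2]$ and both outcomes of the safeguard. Once the branch is fixed, the analysis rests on the scalar recursion (3.7) and its consequence (3.8). The two rates differ according to whether the anchor stays constant or converges to a solution. The recursion closes because the relaxation coefficient in (3.5) is exactly $\alpha/2$, the value used by SAP-ADMM. We make no claim for the other coefficients treated in [3].
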